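# Short proofs of the weight theorems for Gaussian and split-Gaussian particle filters in Poisson regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give short proofs of the theorems of Kokkala and Särkkä (2015) on particle filter weights in time-varying Poisson regression, assuming a nonzero covariate vector and positive definite covariances. One inequality along a ray proves their unboundedness criterion for Gaussian importance distributions and covers every Kalman update with nonzero gain. One factorization of the target density gives the remaining results. It shows that the Laplace weights are unbounded, determines exactly when their $p$th moment is infinite for $p>1$, and bounds the split-Gaussian weights by 1, uniformly in the states, data and model parameters.

*Keywords:* Particle filtering; importance weights; Poisson regression; Laplace approximation; split-Gaussian distribution.

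## 1. INTRODUCTION

The subject of this paper is the size of the importance weights in particle filters built on Gaussian approximations. Such approximations usually come from a non-linear Kalman update or from Laplace's method (see, e.g., Doucet et al., 2000; Särkkä, 2013). The standard error bounds require the weights, or some of their moments, to be bounded.

Kokkala and Särkkä (2015), henceforth KS, examined these requirements for the model

$$
y_k\sim \mathrm{Poisson}\big(\exp(\beta_k^Tx_k)\big),\qquad x_k\sim \mathrm N(A_kx_{k-1},Q_k), \tag{1}
$$

with counts $y_k$, covariates $\beta_k$ and states $x_k\in\mathbb R^n$. Their main result is a criterion for a Gaussian importance distribution to have unbounded weights, together with its application to the Kalman and Laplace approximations (KS, Theorems 4, 5 and 9). They also showed that the Laplace weights can have infinite moments (KS, Theorem 10), and that a split-Gaussian distribution of the type introduced by Geweke (1989) has bounded weights (KS, Theorem 14).

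Related results are known outside particle filtering. Pitt et al. (2013) obtain moment conditions for Gaussian importance distributions by comparing precision matrices (see also Schmon et al., 2021; Stoehr and Robin, 2024). Pitt (2026, Appendix G.2) safeguards a Laplace approximation by mixing it with a wider Gaussian with the same centre. The work closest to our method is that of Asmussen et al. (2014, Proposition 2.1 and Eq. (4.4); 2016) on the Laplace transform of the lognormal distribution, extended to several dimensions by Laub et al. (2015). They centre the integrand at its mode and keep the exact remainders $e^u-1-u$ and $e^u-1-u-u^2/2$. Lemma 4 below is a version of that representation, and the idea is theirs.

The contribution of this paper is a simpler proof of all five theorems of KS. For the Gaussian criterion we evaluate the weight on a single ray, so that no reduction to one dimension is needed. For the other results we compare every density with the dynamic model density translated to the posterior mode. The split-Gaussian theorem then reduces to the inequalities $e^u\ge1+u$ and, for $u\ge0$, $e^u\ge1+u+u^2/2$. None of our proofs uses a cited result.

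## 2. PARTICLE FILTERS AND WEIGHT CONDITIONS

### 2.1 Importance weights

We fix a time step $k$ and omit the subscript $k$. Throughout, $\beta\neq0$ and $Q$ is positive definite. Write

$$
a=Ax_{k-1},\qquad s=\beta^Tx,\qquad \mu=\beta^Ta,\qquad v=\beta^TQ\beta>0 .
$$

A particle at $x_{k-1}$ is moved to a point $x$ drawn from an importance density $q$, which may depend on $x_{k-1}$ and on the measurements. Its weight is then multiplied by

$$
w(x)=\frac{\pi(x)}{q(x)},\qquad \pi(x)=g(s)\,\mathrm N(x\mid a,Q),\qquad g(s)=\frac{\exp(ys-e^s)}{y!}. \tag{2}
$$

We call $w$ the unnormalized weight. The function $\pi$ is proportional to the optimal importance density $p(x\mid x_{k-1},y)$. Since $g(s)$ is a Poisson probability, $0<g\le1$.

### 2.2 Conditions for convergence

The two conditions of interest are

$$
\sup_{x,\,x_{k-1}}w(x)<\infty \tag{3}
$$

and

$$
\int w(x)^p\,q(x)\,dx<\infty\quad\text{for every }x_{k-1}. \tag{4}
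$$

Suppose that the model densities are bounded, as they are here, and that multinomial resampling is performed at each step. If (3) holds at each step, then the $N$-particle estimate of a bounded test function at a fixed time has $L^p$ error $O(N^{-1/2})$ for every $p\ge2$ (see, e.g., Crisan and Doucet, 2002; Del Moral, 2004). Mbalawata and Särkkä (2016) replace (3) by bounds on the moments in (4).

These convergence theorems serve only as motivation here. Their conditions are sufficient, so a violation removes a guarantee but does not prove that the filter diverges.

## 3. IMPORTANCE WEIGHTS IN THE POISSON REGRESSION MODEL

We begin with arbitrary Gaussian importance distributions. We then factorize $\pi$ and read off the Laplace and split-Gaussian weights.

### 3.1 General Gaussian importance distributions

**Theorem 1.** (Unbounded Gaussian weights; KS, Theorem 4). Let $q=\mathrm N(m,P)$ with $P$ positive definite. Then $w$ is unbounded in $x$ if $\beta^TP\beta<v$, or if $\beta^TP\beta=v$ and $\beta^Tm>\mu+vy$.

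**Proof.** Put $b=a+yQ\beta$. Completing the square in (2) gives

$$
2\log w(x)=(m-x)^TP^{-1}(m-x)-(b-x)^TQ^{-1}(b-x)-2e^s+\text{const}.
$$

Let $\gamma$ be any vector with $\beta^TQ\gamma\ge0$. On the ray $x=b-tQ\gamma$, $t\ge0$, the term $e^s$ is bounded. Expanding $(z-tP\gamma)^TP^{-1}(z-tP\gamma)\ge0$ gives Young's inequality

$$
z^TP^{-1}z\ge2t\,\gamma^Tz-t^2\gamma^TP\gamma .
$$

Taking $z=m-x=m-b+tQ\gamma$, we obtain

$$
2\log w(b-tQ\gamma)\ \ge\ t^2\,\gamma^T(Q-P)\gamma+2t\,\gamma^T(m-b)+C, \tag{5}
$$

where $C$ does not depend on $t$. For $\gamma=\beta$ the right side is

$$
t^2(v-\beta^TP\beta)+2t(\beta^Tm-\mu-vy)+C,
$$

which tends to infinity under either hypothesis. ∎

**Corollary 2.** (Kalman weights; KS, Theorem 5). Let $q=\mathrm N(m,P)$, where $P$ is positive definite and has the Kalman form $P=Q-QH^T\Sigma^{-1}HQ$ with $\Sigma>0$ and $H\ne0$. Then $w$ is unbounded in $x$.

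**Proof.** Choose $\gamma$ with $HQ\gamma\neq0$, and choose its sign so that $\beta^TQ\gamma\ge0$. The coefficient of $t^2$ in (5) is then positive. ∎

### 3.2 The Laplace importance distribution

The function $\log\pi$ is strictly concave and tends to $-\infty$ as $|x|\to\infty$, so it has a unique maximizer $\hat x$. Put

$$
\hat s=\beta^T\hat x,\qquad \lambda=e^{\hat s},\qquad u=s-\hat s,\qquad h(x)=\mathrm N(x\mid\hat x,Q).
$$

Under $h$, the variable $u$ has the distribution $\mathrm N(0,v)$.

**Definition 3.** (Laplace importance distribution). The Laplace approximation of a density is the Gaussian density obtained by replacing the log-density with its second-order Taylor polynomial at the mode and normalizing. We write $q_L$ for the Laplace approximation of $\pi$, and $w_L=\pi/q_L$.

**Lemma 4.** (Factorization at the mode). There is a number $K\in(0,1]$, not depending on $x$, such that

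$$
\pi(x)=K\,h(x)\,e^{-\lambda(e^u-1-u)}. \tag{6}
$$

**Proof.** The function $\log\pi-\log h+\lambda(e^u-1-u)$ is affine in $x$, because the quadratic terms cancel and $\lambda e^u=e^s$. Each of its three summands has zero gradient at $\hat x$, so it is constant. This gives (6). Setting $x=\hat x$ gives

$$
K=g(\hat s)\,\frac{\mathrm N(\hat x\mid a,Q)}{\mathrm N(\hat x\mid\hat x,Q)},
$$

and both factors lie in $(0,1]$. ∎

**Theorem 5.** (Laplace weights and moments; KS, Theorems 9 and 10). For every $x_{k-1}$ and $y$, the weight $w_L$ is unbounded in $x$. For $p>1$, the moment $\int w_L^p\,q_L\,dx$ is infinite if and only if

$$
\beta^TAx_{k-1}\ >\ \frac1{p-1}-\log\big((p-1)v\big)-vy. \tag{7}
$$

In particular, if $A^T\beta\ne0$, then for every $y$ and every $p>1$ the moment is infinite on an open half-space of previous states, and (4) fails.

**Proof.** The Laplace approximation replaces $e^u-1-u$ in (6) by $u^2/2$. Since $u\sim\mathrm N(0,v)$ under $h$, normalization gives

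$$
q_L(x)=\sqrt{1+\lambda v}\;h(x)\,e^{-\lambda u^2/2},\qquad
w_L(x)=\frac{K}{\sqrt{1+\lambda v}}\;e^{-\lambda(e^u-1-u-u^2/2)}. \tag{8}
$$

Hence $w_L\to\infty$ as $u\to-\infty$. By (8), the $p$th moment is a positive multiple of

$$
\int_{-\infty}^{\infty}\exp\Big\{\big((p-1)\lambda v-1\big)\frac{u^2}{2v}+p\lambda(u-e^u)\Big\}\,du .
$$

If $(p-1)\lambda v>1$, the integrand tends to infinity as $u\to-\infty$. Otherwise it is at most the integrable function $e^{p\lambda(u-e^u)}$. The moment is therefore infinite exactly when $\lambda>1/((p-1)v)$.

Finally, the mode satisfies $Q^{-1}(\hat x-a)=(y-\lambda)\beta$. Multiplying by $\beta^TQ$ gives $\mu=\log\lambda+v\lambda-vy$. The right side is strictly increasing in $\lambda$, so $\lambda>1/((p-1)v)$ is equivalent to (7). ∎

### 3.3 The split-Gaussian importance distribution

**Definition 6.** (Split-Gaussian importance distribution; KS, Definition 13). Let $\mathrm N(c,\sigma^2)$ be the Laplace approximation of the scalar density $p(s\mid x_{k-1},y)$. Draw $s$ from the density that equals $\mathrm N(s\mid c,v)$ for $s<c$ and $\mathrm N(s\mid c,\sigma^2)$ for $s\ge c$. Then draw $x$ from $\mathrm N(a,Q)$ conditioned on $\beta^Tx=s$. We write $q_S$ for the density of $x$, and $w_S=\pi/q_S$.

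**Theorem 7.** (Bounded split-Gaussian weights; KS, Theorem 14). For all $x$, $x_{k-1}$ and $y$, we have $w_S(x)\le1$. Hence (3) holds, and the integral in (4) is at most 1 for every $p>0$.

**Proof.** We first identify $q_S$. By (6), $p(s\mid x_{k-1},y)$ is proportional to $\mathrm N(u\mid0,v)\,e^{-\lambda(e^u-1-u)}$. Both factors peak at $u=0$. Thus $c=\hat s$, and the scalar Laplace approximation is proportional to $\mathrm N(u\mid0,v)\,e^{-\lambda u^2/2}$. The two Gaussians in Definition 6 are therefore the distributions of $s$ under $h$ and under $q_L$.

By (2), (6) and (8), the functions $\mathrm N(x\mid a,Q)$, $\pi$, $h$ and $q_L$ differ by positive factors that depend on $x$ only through $s$. They thus give the same conditional distribution of $x$ given $s$. It follows that

$$
q_S=h\ \text{ on }\{u<0\},\qquad q_S=q_L\ \text{ on }\{u\ge0\}.
$$

For $u<0$, (6) and $e^u\ge1+u$ give $w_S\le K$. For $u\ge0$, (8) and $e^u\ge1+u+u^2/2$ give $w_S\le K$. By Lemma 4, $K\le1$. ∎

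**Remark 8.** (On the assumptions). Positive definiteness of $Q$ and $P$ is needed for the densities in (2) to exist. The other three nondegeneracy assumptions are implicit in KS, and none of them can be dropped.

- If $\beta=0$, then $q_L$ is the dynamic model density and $w_L$ is constant.
- If $H=0$, the Kalman update returns the dynamic model density, and $w=g\le1$.
- If $A^T\beta=0$, then (7) still decides whether the moment is finite, but its left side is always zero. For $v=1$ and $y=0$, the second moment is then finite for every previous state.

## 4. NUMERICAL EXAMPLE

The threshold in (7) can be evaluated without simulation. The experiment of KS uses $Q=0.1I_2$ and the two combinations of covariates and counts below. The last two columns give the right side of (7).

| $\beta^T$ | $y$ | $v$ | $p=2$ | $p=4$ |
|---|---|---|---|---|
| $(1,1)$ | $0$ | $0.2$ | $2.61$ | $0.84$ |
| $(1,4)$ | $14$ | $1.7$ | $-23.33$ | $-25.10$ |

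At the last step of that experiment, every particle with $\beta^TAx_{k-1}\ge-23$ thus has a Laplace weight of infinite conditional variance. Its split-Gaussian weight is at most 1.

## 5. CONCLUSION AND DISCUSSION

We have derived the five weight theorems of KS from inequality (5) and identity (6). Three parts of the original argument are no longer needed.

First, KS prove the Gaussian criterion by a case analysis of an expression for the weight as a function of $s$ alone (KS, Lemma 3). Such an expression exists only when $q$ and the dynamic model have the same conditional distribution of $x$ given $s$. Inequality (5) avoids this reduction and holds for every nondegenerate Gaussian $q$.

Second, KS match the joint and scalar Laplace approximations through a change of coordinates and a comparison of modes and Hessians (KS, Theorem 7). In view of (6), both approximations just replace $e^u-1-u$ by $u^2/2$.

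Third, KS make the split-Gaussian bound uniform in $x_{k-1}$ by substituting the mode equations on each half-line and studying the limit $\hat s\to\infty$ (KS, Eqs. (26)–(33)). Here uniformity follows from $K\le1$, which holds because a probability is at most 1 and a Gaussian density is largest at its mean.

The shorter argument also yields the explicit bound 1 and the exact threshold (7). The finiteness of the moment strictly below that threshold follows as well from Pitt et al. (2013, Proposition 2(i)). Finally, (8) explains why only one tail has to be widened: the remainder $e^u-1-u-u^2/2$ has the sign of $u$, so the Laplace weight exceeds its value at the mode only where $s<\hat s$.
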